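\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ts}{\tau_{\mathrm{stop}}}

\begin{document}
\title{ARK: An Almost Instance-Optimal Algorithm for Good Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Almost Instance-Optimal Good Arm Identification}
\institute{}
\maketitle

\begin{abstract}
In good arm identification, a learner reports one at a time the arms whose means exceed a threshold, and stops when none is left. We determine the total sample complexity of this problem up to constant factors, on every Bernoulli instance whose means and threshold are bounded away from $0$ and $1$. A single algorithm, ARK, attains it up to one unavoidable additive term $\Delta^{-2}\log\log\Delta^{-1}$, where $\Delta$ is the smallest threshold gap. By comparison, the bound for lil'HDoC charges each of the $K$ arms both $\log K$ and an iterated logarithm. ARK also improves the bounds for the first $\lambda$ outputs. For the first output it reduces an overhead of $\log^5K$ to $\log K$, and we prove that this last factor cannot be removed.
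\end{abstract}

\section{Introduction}

A stochastic bandit has $K$ arms with unknown means. In each round the learner pulls one arm and observes a reward. In pure exploration the aim is to answer a question about the means with few pulls and with error probability at most $\delta$.

Best arm identification asks for the largest mean. The thresholding bandit problem \cite{LGC} asks which means exceed a given threshold. Good arm identification (GAI), due to Kano et al.~\cite{Kano}, also requires these \emph{good} arms to be reported early. Its costs are the time $\tau_\lambda$ of the $\lambda$th output and the stopping time $\ts$.

Let $\Delta_i$ be the distance of the $i$th mean from the threshold. The main result of Tsai, Tsai and Lin \cite{TTL} is that, apart from a warm-up, their algorithm lil'HDoC stops with probability $1-\delta$ after
\begin{equation}\label{eq:old}
O\Big(\sum_i\Delta_i^{-2}\big(\log\tfrac1\delta+\log K+\log\log\tfrac1{\Delta_i}\big)\Big)
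\end{equation}
pulls. The last two terms come from union bounds over the arms and over the sample sizes. They are paid on every instance, although many instances need neither.

We replace both by what the instance requires. Our algorithm is called ARK, for \emph{alpha refunding and knockout}. It guesses on which side of the threshold an arm lies before testing it, and refunds the error budget of every test whose direction agrees with the final label. The union bound then runs only over misleading guesses. The division of the budget among sample sizes is learned from the arms already seen, so the iterated logarithm is paid about once per scale. In parallel, knockout tournaments look for arms that can be reported early.

The contributions are the following.
\begin{itemize}
\item We identify the optimal total sample complexity of each instance, up to constants (Theorem~\ref{thm:lower}).
\item We show that ARK attains it, in expectation and with probability $1-\delta$, up to one additive term that is needed even for $K=1$ (Theorem~\ref{thm:total}).
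\item We give an improved bound on $\E\tau_\lambda$ for all $\lambda$ at once (Theorem~\ref{thm:first}), and show that its factor $\log K$ is necessary (Theorem~\ref{thm:logK}).
\end{itemize}

Section~\ref{sec:back} discusses earlier work. Sections~\ref{sec:set} and~\ref{sec:pre} fix the model and the tools. Section~\ref{sec:alg} gives the algorithm and its guarantees, Section~\ref{sec:ex} compares the bounds on examples, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Background}\label{sec:back}

Table~\ref{tbl:old} lists the closest earlier bounds, in the notation of Section~\ref{sec:pre}.

\subsection{Good Arm Identification}

HDoC \cite{Kano} samples by an upper confidence bound and classifies by confidence intervals. lil'HDoC \cite{TTL} narrows the intervals with the law of the iterated logarithm. Anytime and nonparametric variants appear in \cite{JDR,Cho}. Katz-Samuels and Jamieson \cite{KJ} used random subsets of arms to profit from the presence of many good arms. For $\lambda=1$, the best non-asymptotic bound we know is that of Li and Cheung \cite{LC}. It holds for sub-Gaussian rewards and is stated through
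\[
H(j)=\frac1j\sum_{a}\max\{|\mu_j-\mu_a|,\Delta_a\}^{-2}.
\]
For finding all good arms, Jamieson and Jain \cite{JJ} replace $\log K$ in \eqref{eq:old} by roughly the logarithm of the size of the opposite class. They keep an iterated logarithm for every arm, and they do not require the learner to stop.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||l|}
\hline
First $\lambda$ arms \cite{TTL} & $\big(\lambda\ell+(K-\lambda)\log\ell+K\log\frac K{\Delta'}\big)/\Delta'^2+K\ell\log(K+1)$\\
First arm \cite{LC} & $\min_{j\le m}\big\{\Delta_j^{-2}\ell\log K+H(j)\log^4K\,\log\frac{K}{\Delta_j}\big\}$\\
Total \cite{TTL} & $H\ell+H\log K+\sum_i\Delta_i^{-2}\log\log\Delta_i^{-1}$\\
Top $m$ arms, $m$ known \cite{CLQk} & $H\ell+\Gamma\log\log K+\sum_i\Delta_i^{-2}\log\log\Delta_i^{-1}$\\
\hline
\end{tabular}
\caption{Earlier upper bounds, up to constants. The last row is written for a threshold midway between $\mu_m$ and $\mu_{m+1}$.}
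\label{tbl:old}
\end{table}

\subsection{Instance-Wise Bounds for Related Problems}

Chen and Li \cite{CL} introduced the \emph{gap entropy} and conjectured that it governs best arm identification. After progress in \cite{CLQ1}, the conjecture was proved by Aronow, Kallus and Lopatto \cite{AKL} and by Yao, Zhao and Zhou \cite{YZZ}.

With many arms on both sides there is a further cost, which we call $\Gamma$. Chen, Li and Qiao \cite{CLQk} proved it necessary for Gaussian top-$m$ selection (see also \cite{SJR}). Their algorithm is given $m$ and attains $\Gamma$ up to a factor $\log\log K$.

Both quantities are therefore known, and our lower bound on $\ts$ carries them over to GAI. The main new fact is the upper bound. The two costs only add, there is no further cost, and their sum can be attained without knowing the number of good arms.

\section{Problem Setting}\label{sec:set}

The learner knows $K$, a threshold $\xi\in(0,1)$ and $\delta\in(0,1/e]$. Arm $i$ gives independent Bernoulli rewards of mean $\mu_i\neq\xi$. For the analysis we number the arms so that
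\[
\mu_1\ge\dots\ge\mu_m>\xi>\mu_{m+1}\ge\dots\ge\mu_K,\qquad 0\le m\le K.
\]
The learner receives them in an arbitrary order and does not know $m$. Arms $1,\dots,m$ are \emph{good} and have sign $+1$. The others have sign $-1$.

An algorithm is \emph{$\delta$-correct} if on every instance, with probability at least $1-\delta$, it stops having output exactly the good arms. Its total number of pulls is $\ts$. The time of its $\lambda$th output, or $\ts$ if it stops first, is $\tau_\lambda$.

Following \cite{CL}, let $\mathcal L(\mu,\delta)$ be the infimum over $\delta$-correct algorithms of $\E\ts$ on $\mu$, averaged over the $K!$ orders of the arms. An algorithm in this infimum may be designed for $\mu$, but must be correct on all instances.

\section{Preliminary}\label{sec:pre}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c||l|}
\hline
$\ell$, $\|X\|$ & $\ell=\log(1/\delta)\ge1$ and $\|X\|=(\E|X|^\ell)^{1/\ell}$\\
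$\Delta_i$, $\Delta$ & $|\mu_i-\xi|$ and $\min_i\Delta_i$\\
$\Delta'$ & $\min\{\Delta,\min_j(\mu_j-\mu_{j+1})/2\}$, the gap used in \cite{Kano,TTL}\\
$r_i$, $n_r$ & the \emph{level} $\lceil\log_2\Delta_i^{-2}\rceil\ge1$, and the number of arms of level $r$\\
$H$, $p_r$ & $H=\sum_i2^{r_i}$ and $p_r=n_r2^r/H$\\
$\Ent$ & $\sum_{r:n_r>0}p_r\log(1/p_r)$\\
$d_{i,k}$ & the $k$th smallest $|\mu_i-\mu_j|$ among arms $j$ of sign opposite to $i$\\
$\Gamma_i$, $\Gamma$ & $\max_kd_{i,k}^{-2}\log k$ (zero if there is no such arm), and $\sum_i\Gamma_i$\\
$h_{k,j}$ & $\frac1{j-k+1}\sum_{a\ge k}\max\{\Delta_j,\mu_j-\mu_a\}^{-2}$, for $k\le j\le m$\\
$U(n,\alpha)$ & $\sqrt{\log(1/\alpha)/(2n)}$\\
$\Gap(i,n)$ & the average of $n$ \emph{fresh} pulls of arm $i$, minus $\xi$\\
\hline
\end{tabular}
\caption{Notation}
\label{tbl:not}
\end{table}

Table~\ref{tbl:not} collects the notation. Logarithms are natural unless marked, and $C$ is an absolute constant that may change between occurrences. Note that $1\le2^{r_i}\Delta_i^2<2$. The central quantity is
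\[
\Phi=H\log(1/\delta)+H\,\Ent+\Gamma .
\]

The norm $\|\cdot\|$ gives two guarantees at once, since $\E|X|\le\|X\|$ and, by Markov's inequality, $\PP(|X|>e\|X\|)\le\delta$. We also use three elementary facts.
\begin{itemize}
\item A standard exponential variable has norm at most $\ell$.
\item If $S\sim\mathrm{Bin}(j,p)$, then $\E\frac1{S+1}\le\frac1{(j+1)p}$.
\item If $w_r>0$ and $\sum_rw_r\le1$, then $\Ent\le\sum_rp_r\log(1/w_r)$ (Gibbs' inequality).
\end{itemize}

\begin{lemma}[Hoeffding \cite{Hoe}]\label{lem:hoe}
The average of $n$ pulls deviates from its mean by at least $x$, in a given direction, with probability at most $e^{-2nx^2}$. For $x=U(n,\alpha)$ this bound is $\alpha$. If $\mu_a<\mu_b$ and both arms are pulled $n$ times, the average of $a$ is at least that of $b$ with probability at most $e^{-n(\mu_b-\mu_a)^2}$.
\end{lemma}

\begin{lemma}[Change of measure]\label{lem:com}
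Let $\mu,\nu\in(0,1)^K$, and let $\tau$ be a stopping time with $\E_\mu\tau<\infty$. Let $N_a$ count the pulls of arm $a$ up to $\tau$, and let $E\subseteq\{\tau<\infty\}$ be determined at time $\tau$. With $\kl$ the binary relative entropy,
\[
\sum_a\E_\mu[N_a]\,\kl(\mu_a,\nu_a)\ge\kl(\PP_\mu(E),\PP_\nu(E)).
\]
\end{lemma}
\begin{proof}
Apply \cite[Lemma 1]{KCG} to $\min(\tau,n)$ and $E\cap\{\tau\le n\}$, and let $n\to\infty$.\qed
\end{proof}

\begin{lemma}[Doubling]\label{lem:dbl}
Let $r\ge1$, $G\ge0$ and $A\ge1$. Suppose that $T\in\{1,2,\dots,\infty\}$ satisfies $\PP(T>t)\le Axe^{-x/8}$, where $x=2^{t-r}$, for all integers $t$ with $2^t\ge\max(2^r,G)$. Then $\|2^T\|\le C\big(G+2^r(\ell+\log A)\big)$.
\end{lemma}
\begin{proof}
We have $xe^{-x/8}\le6e^{-x/16}$. Given $y\ge0$, put $B=G+16\cdot2^r(\log(6A)+y)$, and take the least $t$ with $2^t\ge B$. Then $\PP(2^T>2B)\le\PP(T>t)\le e^{-y}$. So $2^T$ is stochastically dominated by $2G+32\cdot2^r(\log(6A)+Y)$, where $Y$ is standard exponential.\qed
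\end{proof}

\section{Algorithm}\label{sec:alg}

A \emph{schedule} is a positive sequence $(q_t)_{t\ge1}$ with $\sum_tq_t\le1$ and $q_{t+1}\ge q_t/2$. It specifies the share of the error budget given to sample size $2^t$. A list $\rho=(\rho_a)$ of positive integers defines the schedule
\begin{equation}\label{eq:Q}
Q_t(\rho)=\frac1{(t+1)(t+2)}+\frac1{4W}\sum_{a:\rho_a\le t}2^{2\rho_a-t},\qquad W=\sum_a2^{\rho_a}.
\end{equation}
The second term is omitted for the empty list. Each term sums to $1/2$ over $t\ge1$, and loses at most a factor $2$ from $t$ to $t+1$.

\textbf{ARK} alternates single pulls between two threads, each of which uses only its own samples. The first thread runs \textsc{Search}, and is skipped once \textsc{Search} has finished. The second runs \textsc{Pilot} and then \textsc{Classify} with the returned schedule. An arm is output when either thread first declares it good. ARK stops when \textsc{Classify} ends.

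\begin{algorithm}[ht]
\caption{\textsc{Pilot}}
\begin{algorithmic}[1]
\STATE $\rho\gets$ the empty list
\FOR{each arm $i$, in the given order}
\STATE $q\gets Q(\rho)$
\STATE for $t=1,2,\dots$, let $g_t\gets|\Gap(i,2^t)|$, until $g_t\ge2U(2^t,\delta q_t/2)$
\STATE append $\rho_i=\max\{1,\lceil\log_2(1/(4g_t^2))\rceil\}$ to $\rho$
\ENDFOR
\STATE return $Q(\rho)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Classify}$(q)$}
\begin{algorithmic}[1]
\STATE $\kappa_{t,\sigma}\gets1$ for all $t\ge1$ and $\sigma\in\{-1,+1\}$
\FOR{each arm $i$, in the given order}
\STATE $t\gets0$
\REPEAT
\STATE $t\gets t+1$
\STATE guess: $\sigma_t\gets+1$ if $\Gap(i,2^t)\ge0$, and $\sigma_t\gets-1$ otherwise
\STATE test, on new samples: $y\gets\sigma_t\cdot\Gap(i,2^t)$
\UNTIL{$y\ge U\big(2^t,\delta q_t/(8\kappa_{t,\sigma_t}^2)\big)$}
\STATE label $i$ with $\sigma_t$, and declare it good if $\sigma_t=+1$
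\STATE for each $s<t$ with $\sigma_s\ne\sigma_t$, increase $\kappa_{s,\sigma_s}$ by $1$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Search}}
\begin{algorithmic}[1]
\STATE $A\gets$ the set of all arms
\FOR{phase $k=1,\dots,K$}
\FOR{stage $s=1,2,\dots$, with $20$ independent attempts per stage}
\STATE $L\gets\min\{s,\lceil\log_2(2K)\rceil\}$ and $B_s\gets L2^s$
\STATE draw a list of $2^L$ independent uniform entries from $A$
\FOR{$t=L,\dots,1$}
\STATE pair consecutive entries, and pull each entry $2^{s-t}$ fresh times
\STATE keep the entry of each pair with the larger average (fair coin for ties)
\ENDFOR
\IF{the survivor $a$ has $\Gap(a,B_s)\ge U(B_s,\delta/(120k^2s^2))$}
\STATE declare $a$ good, delete it from $A$, and go to the next phase
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Several ingredients have precedents. Refunding error budget and discarding unpromising tests are the ideas of ADDIS-spending in online multiple testing \cite{TR}. Dividing the budget in proportion to $p_r$ was proposed in \cite{CL}. \textsc{Search} is a knockout form of sequential halving \cite{KKS,ZSSJ}, run on a random subset as in \cite{KJ} and followed by a verification as in \cite{LC}.

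\subsection{Correctness of ARK}

\begin{theorem}\label{thm:correct}
ARK is $\delta$-correct. Moreover, for every schedule $q$, the number $Z$ of arms mislabelled by \textsc{Classify}$(q)$ satisfies $\PP(Z\ge z)\le(\delta/2)^z$ for $z=1,2,\dots$.
\end{theorem}
\begin{proof}
The counters never exceed $K+1$, and $q_t\ge2^{1-t}q_1$. So the stopping thresholds in \textsc{Pilot} and \textsc{Classify} tend to $0$ as $t\to\infty$, and both routines end almost surely.

Call a test \emph{misdirected} if its guess is not the sign of the arm. A wrong label requires a misdirected test to pass. Given the past, a misdirected test at stage $t$ with guess $\sigma$ and counter value $\kappa$ passes with probability at most $\delta q_t/(8\kappa^2)$, by Lemma~\ref{lem:hoe}.

Condition on the history at the start of \textsc{Classify}, or just after it has finished with a mislabelled arm. From then on, up to and including the next mislabelled arm, each triple $(t,\sigma,\kappa)$ is used by at most one misdirected test. Indeed, an arm has at most one test per stage, and a correctly labelled arm increases the counter of each of its misdirected tests. The conditional probability of a further wrong label is thus at most
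\[
\sum_{t\ge1}\sum_{\sigma=\pm1}\sum_{\kappa\ge1}\frac{\delta q_t}{8\kappa^2}\le\frac{\pi^2\delta}{24}<\frac\delta2 .
\]
Induction on $z$ gives the bound on $Z$. Finally, \textsc{Search} declares a bad arm good with probability at most $\sum_{k,s}20\delta/(120k^2s^2)<\delta/2$.\qed
\end{proof}

\subsection{First $\lambda$ Arms Sampling Complexity}

\begin{theorem}\label{thm:first}
For every $1\le\lambda\le m$, ARK satisfies
\[
\E\tau_\lambda\le C\sum_{k=1}^\lambda\ \min_{k\le j\le m}\Big\{\frac1{\Delta_j^2}\log\frac{k\log(e/\Delta_j)}\delta+h_{k,j}\log(2K)\Big\}.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:first}.
\end{proof}

\begin{corollary}\label{cor:first}
For $1\le\lambda\le m$,
\begin{align*}
\E\tau_\lambda&\le C\lambda\Delta'^{-2}\log\big(K\log(e/\Delta')/\delta\big)\quad\text{if }\Delta'>0,\\
\E\tau_1&\le C\min_{j\le m}\big\{\Delta_j^{-2}\ell+H(j)\log\big(2K\log(e/\Delta_j)\big)\big\}.
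\end{align*}
\end{corollary}
\begin{proof}
For the first bound take $j=k$. Since $\mu_k-\mu_a\ge2(a-k)\Delta'$ for $a>k$, we have $h_{k,k}\le2\Delta'^{-2}$.

For the second, fix $j$ and use the index $j'=\lceil j/2\rceil$. The terms $j'\le a\le j$ of $H(j)$ give $\Delta_{j'}^{-2}\le2H(j)$. For $a>j$ we have $\max\{\Delta_{j'},\mu_{j'}-\mu_a\}\ge\max\{\mu_j-\mu_a,\Delta_a\}$. Hence $h_{1,j'}\le2(\Delta_{j'}^{-2}+H(j))\le6H(j)$. The bound follows because $\Delta_{j'}\ge\Delta_j$.\qed
\end{proof}

These bounds improve the first two rows of Table~\ref{tbl:old} for Bernoulli arms. Theorem~\ref{thm:first} itself needs no separation between the means.

A logarithmic overhead also appears in the adaptive algorithm of \cite{JHR} for finding a biased coin. The next result shows that ours cannot be avoided.

\begin{theorem}\label{thm:logK}
Let $\xi=1/2$ and $\delta\le1/10$, and let $K$ exceed an absolute constant. For every $\delta$-correct algorithm there is an instance with $m\ge1$, $h_{1,m}\le8K$ and $\Delta_m^{-2}\le4K^{1/3}$ on which $\E\tau_1\ge K\log K/2000$.
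\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:first}.
\end{proof}

For fixed $\delta$, Theorem~\ref{thm:first} gives $O(K\log K)$ on these instances.

\subsection{Total Sample Complexity}

\begin{theorem}[Main theorem]\label{thm:total}
On every instance, ARK satisfies
\[
\|\ts\|\le C\Big(H\log\frac1\delta+H\,\Ent+\Gamma+\frac{\log\log(e^e/\Delta)}{\Delta^2}\Big).
\]
A bound of this form therefore holds both for $\E\ts$ and, with probability at least $1-\delta$, for $\ts$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:total}.
\end{proof}

\begin{theorem}[Instance-wise optimality]\label{thm:lower}
Let $\delta\le1/10$ and $\eta>0$, and suppose that $\xi$ and all means lie in $(\eta,1-\eta)$. There is $c_\eta>0$, depending only on $\eta$, such that
\[
c_\eta\Phi\le\mathcal L(\mu,\delta)\le C\Phi .
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:lower}.
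\end{proof}

So ARK is within a constant factor of the best algorithm designed for the instance, apart from the last term of Theorem~\ref{thm:total}. No single algorithm avoids that term, even for $K=1$, by Farrell's lower bound along a sequence $\Delta\to0$ \cite{Far}.

Since $\Ent\le\log K$ and $\Gamma_i\le\Delta_i^{-2}\log K$, Theorem~\ref{thm:total} implies \eqref{eq:old}. Gibbs' inequality with $w_r=(r+2)^{-2}$ shows that our bound is also at most the last row of Table~\ref{tbl:old}, up to constants. In the parameters used by \cite{TTL}, it reads as follows.

\begin{corollary}\label{cor:total}
Let $m'=\min(m,K-m)$. Then
\[
\|\ts\|\le C\,\frac{K\log\frac1\delta+K\log(1+m')+\log\log(e^e/\Delta)}{\Delta^2}.
\]
\end{corollary}
\begin{proof}
Let $R=\max_ir_i$, so that $H\le K2^R\le2K\Delta^{-2}$. Gibbs' inequality with $w_r=2^{r-R-1}$ for $r\le R$ gives $H\,\Ent\le\sum_i2^{r_i}(R+1-r_i)\le K2^R$. Also $\Delta^2\Gamma\le m'\log K+K\log(1+m')$, and $m'\log K\le K+K\log(1+m')$.\qed
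\end{proof}

\section{Examples}\label{sec:ex}

We compare the bounds analytically and report no simulations. Fix $\xi=1/2$ and $\delta=1/10$.

\textbf{Few good arms and a small gap.} Let $m=3$ and let all gaps equal $\Delta$. The bound for lil'HDoC has order $K(\log K+\log\log\Delta^{-1})/\Delta^2$. The bound of \cite{CLQk}, which assumes that $m$ is known, has order $K\log\log\Delta^{-1}/\Delta^2$. Corollary~\ref{cor:total} gives $(K+\log\log\Delta^{-1})/\Delta^2$. As $\Delta\to0$, the gain over both has order $K$.

\textbf{Many scales.} For $u=1,\dots,v$, take $\lceil\exp(4^{v-u})\rceil$ bad arms of gap $2^{-u-3}$. Add $m=\lceil\exp(4^v)\rceil$ good arms of gap $2^{-v-3}$. Then $K\asymp m$ and $H\asymp K\Delta^{-2}\asymp m4^v$. Each good arm has $\Gamma_i=O(4^v)$, and the bad arms contribute $O(m)$ to $\Gamma$. Thus ARK uses $O(H)$ pulls. The bound \eqref{eq:old} has order $H\log K$. The bound of \cite{CLQk} charges each good arm a sum over the scales, of order $\sum_u4^u4^{v-u}$, and so has order $H\log\log K$.

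\section{Conclusion}\label{sec:con}

The total sample complexity of GAI is $H\log(1/\delta)+H\,\Ent+\Gamma$ up to constants. ARK attains it with one additive iterated logarithm, while also reporting its first arms early. Three limitations remain. The constants have not been optimized. The lower bound degrades as the means approach $0$ or $1$, where variance-dependent bounds should be better. Finally, Theorem~\ref{thm:first} is sharp in the sense of Theorem~\ref{thm:logK}, but we do not claim that it is optimal on every instance.

\appendix

\section{First $\lambda$ Arms Sampling Complexity}\label{app:first}

\begin{lemma}\label{lem:tour}
Let $k\le j\le m$ and $2^s\ge64h_{k,j}$. Given any past, the survivor of a tournament in phase $k$ and stage $s$ has mean at least $\xi+\Delta_j/2$ with probability at least $1/9$.
\end{lemma}
\begin{proof}
\emph{Choice of a cut.} For $v\ge0$ put
\[
x_v=\xi+\tfrac12\Delta_j(1+2^{-v}),\qquad J_v=|\{a\in A:\mu_a\ge x_v\}|,
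\]
and let $d_a=\max\{\Delta_j,\mu_j-\mu_a\}\le1$. Every good arm has $d_a=\Delta_j$. If $g\le k-1$ good arms have been deleted, then $J_0\ge j-g\ge1$ and
\begin{equation}\label{eq:hA}
\frac{|A|}{J_0}\le\frac1{J_0}\sum_{a\in A}d_a^{-2}\le\frac{(m-g)\Delta_j^{-2}+\sum_{a>m}d_a^{-2}}{j-g}\le h_{k,j},
\end{equation}
because the last fraction is nondecreasing in $g$.

Take the least $v$ with $J_{v+1}\le4J_v$. Write $x=x_v$ and $J=J_v$, so that $J\ge4^vJ_0$. Call an arm of $A$ \emph{high} if its mean is at least $x$, and \emph{low} otherwise. At most $3J$ low arms have mean at least $x_{v+1}$. Every other low arm satisfies
\begin{equation}\label{eq:margin}
x-\mu_a\ge2^{-v-2}d_a .
\end{equation}
For a good arm this follows from $x_v-x_{v+1}=2^{-v-2}\Delta_j$. For a bad arm it follows from $x-\mu_a\ge\Delta_j/2+\Delta_a\ge d_a/2$.

\emph{One round.} When $2^t$ entries remain, they are independent with a common law $P_t$. The law $P_L$ is uniform, and
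\[
P_{t-1}(a)=2P_t(a)\sum_bP_t(b)\,w_t(a,b),
\]
where $w_t(a,b)$ is the probability that an entry $a$ beats an entry $b$. For Bernoulli arms, $w_t(a,b)$ is nondecreasing in $\mu_a$. By induction, so is $P_t(a)$. Let $u_t$ be the $P_t$-probability of the high arms. Then $P_t(a)\le u_t/J$ for every low $a$.

Put $E_t=\sum_{a\text{ low}}\exp(-2^{s-t}(x-\mu_a)^2)$ and $\theta_t=\frac12+E_t/J$. A pair contains a high entry with probability $2u_t-u_t^2$. By Lemma~\ref{lem:hoe}, it contains a high entry beaten by a low one with probability at most $2u_t^2E_t/J$. So $u_{t-1}\ge2u_t(1-u_t\theta_t)$. Also $u_{t-1}\ge u_t$, since a high entry beats a low one with probability at least $1/2$. As $\max\{1-y,\frac12\}\ge1/(1+2y)$ for $y\ge0$, we obtain
\[
\frac1{u_{t-1}}\le\frac1{2u_t}+\theta_t .
\]

\emph{All rounds.} For $y>0$, comparison with $2\int_0^\infty e^{-zy}dz$ gives $\sum_{t\ge1}2^{-t}e^{-2^{-t}y}\le\min\{1,2/y\}$. Iterating the last display and using \eqref{eq:hA} and \eqref{eq:margin},
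\begin{align*}
\frac1{u_0}&\le\frac{|A|}{J2^L}+1+\frac2J\sum_{a\text{ low}}\min\Big\{1,\frac{2^{1-s}}{(x-\mu_a)^2}\Big\}\\
&\le\frac{|A|}{J2^L}+1+\frac2J\big(3J+2^{1-s}4^{v+2}J_0h_{k,j}\big)\le\frac{|A|}{J2^L}+8 .
\end{align*}
Either $2^L\ge K$, or $2^L=2^s\ge|A|/J_0$ by \eqref{eq:hA}. In both cases $1/u_0\le9$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:first}]
Fix $k\le j\le m$ and condition on the history before phase $k$. Put $\alpha_s=\delta/(120k^2s^2)$. Let $s^*$ be the first stage at which
\begin{equation}\label{eq:two}
2^s\ge64h_{k,j}\qquad\text{and}\qquad B_s\ge8\Delta_j^{-2}\log(1/\alpha_s).
\end{equation}
We have $2B_s\le B_{s+1}\le4B_s$ and $\log(1/\alpha_{s+1})\le2\log(1/\alpha_s)$. So \eqref{eq:two} holds for all $s\ge s^*$.

At such a stage $U(B_s,\alpha_s)\le\Delta_j/4$. A survivor of mean at least $\xi+\Delta_j/2$ then passes its test with probability at least $1-\alpha_s\ge0.9$. By Lemma~\ref{lem:tour}, the stage fails to end the phase with probability at most $0.9^{20}<1/8$. A stage takes at most $40B_s$ pulls, so the expected length of the phase is at most
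\[
40B_{s^*}\Big(2+\sum_{u\ge1}4^u8^{-u}\Big)=120B_{s^*}\le480B_{s^*-1}.
\]

Here $s^*\ge6$, because $h_{k,j}\ge1$. At $s=s^*-1$ one of the conditions \eqref{eq:two} fails. If the first fails, then $B_s\le Ch_{k,j}\log(2K)$. If the second fails, put $y=B_s\Delta_j^2$. From $s\le\log_2B_s\le3(1+y)\log(e/\Delta_j)$ we get
\[
y\le16\log(1+y)+C\log\big(k\log(e/\Delta_j)/\delta\big),
\]
and hence $y\le C\log(k\log(e/\Delta_j)/\delta)$.

Now minimize over $j$ and sum over $k\le\lambda$. After $\lambda$ phases, at least $\lambda$ distinct arms have been output. The alternation of the threads costs a factor $2$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:logK}]
Let $T=\lfloor K\log K/1000\rfloor$. Let $\PP_0$ be the law of the run up to pull $T$ when all means equal $1/2$. Probabilities of events up to that time are continuous in the means. Moving all means slightly down shows that an output by time $T$ has $\PP_0$-probability at most $\delta$. Moving them up shows the same for stopping without an output. Thus $\PP_0(\tau_1>T)\ge0.8$.

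\emph{A neglected scale.} Let $S_a(t)$ be the number of ones minus the number of zeros seen on arm $a$ by time $t$, and let $M_a=\max_{0\le t\le T}S_a(t)$. Under $\PP_0$ each $S_a$ is a martingale, and $\sum_a\E_0S_a(T)^2\le T$. Put $X_s=|\{a:M_a\ge2^s\}|$. Doob's inequality gives
\[
\sum_{s\ge0}4^s\,\E_0X_s\le\tfrac43\sum_a\E_0M_a^2\le6T .
\]
For large $K$, at least $\frac15\log K$ integers $s\ge3$ satisfy $4^s\le K^{1/3}$. For one of them, $p=4^s/K$ satisfies $p\,\E_0X_s\le0.03$. Note that $p\le K^{-2/3}$.

\emph{Planting good arms.} Put $\epsilon=2^{-s}$. Independently raise each mean to $(1+\epsilon)/2$ with probability $p$. The likelihood ratio of this mixture to $\PP_0$ is
\[
\Lambda=\prod_a\big(1-p+pL_a(T)\big),\qquad L_a(t)=(1+\epsilon)^{\#\text{ones}}(1-\epsilon)^{\#\text{zeros}}\le e^{\epsilon S_a(t)},
\]
where the counts refer to arm $a$ up to time $t$. Stop $L_a$ when $S_a$ first reaches $2^s$, and let $Y_a\in[0,e]$ be the stopped value at time $T$. The stopped processes are martingales of mean $1$, and no two of them move in the same round. So the $Y_a$ are uncorrelated, and $\E_0|\sum_a(Y_a-1)|\le2\sqrt K$.

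We have $L_a(T)\ge Y_a\mathbf 1\{M_a<2^s\}$, and $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. Therefore
\[
\log\Lambda\ge p\sum_a(Y_a-1)-e\,pX_s-4Kp^2 .
\]
For large $K$, the total variation distance between the mixture and $\PP_0$ is thus
\[
\E_0(1-\Lambda)_+\le\E_0(-\log\Lambda)_+\le2p\sqrt K+0.03e+4Kp^2\le0.1 .
\]
So $\tau_1>T$ has probability at least $0.7$ under the mixture.

By Chebyshev's inequality, fewer than $4^s/2$ arms are raised with probability at most $1/16$. Hence some fixed set of $m\ge4^s/2$ raised arms gives $\PP(\tau_1>T)\ge0.6$. Lower the other means so slightly that this probability stays at least $1/2$. Then $\E\tau_1\ge(T+1)/2$, $\Delta_m^{-2}=4^{s+1}$ and $h_{1,m}\le K\Delta_m^{-2}/m\le8K$.\qed
\end{proof}

\section{Total Sample Complexity}\label{app:total}

We regard all batches of samples, for all arms and stages, as drawn in advance. For an arm $i$ of level $r$ and a stage $t\ge r$, we write $n=2^t$ and $x=2^{t-r}$. Then $n\Delta_i^2\ge x$, and every schedule satisfies $q_t\ge q_r/x$.

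\begin{lemma}\label{lem:class}
For a fixed schedule $q$, the number $N_i$ of pulls of arm $i$ in \textsc{Classify}$(q)$ satisfies
\[
\|N_i\|\le C\big(\Gamma_i+2^{r_i}(\ell+\log(1/q_{r_i}))\big).
\]
\end{lemma}
\begin{proof}
Let $\sigma$ be the sign of arm $i$, let $r=r_i$, and let $T$ be its last stage. Then $N_i\le4\cdot2^T$. Fix $t\ge r$ with $n\ge32\Gamma_i$, and let $\kappa$ be the value of $\kappa_{t,\sigma}$ when work on arm $i$ begins.

An arm that increased this counter guessed $\sigma$ at stage $t$ and was labelled $-\sigma$. Either it was mislabelled, or it has sign $-\sigma$ and its guess was wrong. Theorem~\ref{thm:correct} gives $\E Z\le1$, so by Lemma~\ref{lem:hoe},
\[
\E\kappa\le2+\sum_{j\text{ of sign }-\sigma}e^{-2n\Delta_j^2}.
\]
If $j$ is the $k$th closest of these arms, then $d_{i,k}=\Delta_i+\Delta_j$, and
\[
n\Delta_i^2/8+2n\Delta_j^2\ge nd_{i,k}^2/16\ge2\log k .
\]
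Consequently
\begin{equation}\label{eq:kappa}
e^{-n\Delta_i^2/8}\,\E\kappa\le2+\sum_{k\ge1}k^{-2}\le4 .
\end{equation}

The event $T>t$ requires one of two things. The first is that one of the two batches of stage $t$ gives $\sigma\cdot\Gap<\Delta_i/2$. The second is that $U(n,\delta q_t/(8\kappa^2))>\Delta_i/2$, which means $\kappa>\sqrt{\delta q_t/8}\,e^{n\Delta_i^2/4}$. By Lemma~\ref{lem:hoe}, Markov's inequality and \eqref{eq:kappa},
\[
\PP(T>t)\le2e^{-n\Delta_i^2/2}+4\sqrt{\frac8{\delta q_t}}\;e^{-n\Delta_i^2/8}\le\frac{14}{\delta q_r}\,xe^{-x/8}.
\]
Lemma~\ref{lem:dbl} with $G=32\Gamma_i$ completes the proof.\qed
\end{proof}

Call arm $i$ \emph{accurate} if \textsc{Pilot} gives it a value $\rho_i\in[r_i-4,r_i]$.

\begin{lemma}\label{lem:pilot}
Condition on the history when \textsc{Pilot} begins an arm $i$ of level $r$, with current schedule $q$. Then:
\begin{enumerate}
\item[(a)] the number of pulls of the arm has norm at most $C2^r(\ell+\log(1/q_r))$;
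\item[(b)] the arm is accurate with probability at least $1-\delta$;
\item[(c)] $\E2^{\rho_i}\le C2^r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T$ be the last stage of the arm, and let $U_t=U(2^t,\delta q_t/2)$.

(a) Let $t\ge r$. If $2U_t\le\Delta_i/2$, then $\PP(T>t)\le\PP(g_t<\Delta_i/2)\le e^{-x/2}$. Otherwise $\frac2{\delta q_t}e^{-x/8}>1$. In both cases $\PP(T>t)\le\frac2{\delta q_r}xe^{-x/8}$. The arm takes at most $2\cdot2^T$ pulls, so Lemma~\ref{lem:dbl} applies.

(b) With probability at least $1-\delta$ we have $|g_t-\Delta_i|\le U_t$ for all $t$. Then $|g_T-\Delta_i|\le g_T/2$. So $\Delta_i\le2g_T\le4\Delta_i$, and the arm is accurate.

(c) The stopping rule gives $g_T^2\ge2^{-T}$, so $\rho_i\le T$. Also, $\rho_i>r$ forces $g_T<\Delta_i/2$. Hence
\[
\E2^{\rho_i}\le2^r+\sum_{t>r}2^t\,\PP(g_t<\Delta_i/2)\le2^r+\sum_{t>r}2^te^{-2^{t-r}/2}\le C2^r .
\]
This proves all three parts.\qed
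\end{proof}

Fix a level $r$ with $n_r>0$. For $0\le j<n_r$, let $q^{(j)}$ be the schedule that \textsc{Pilot} uses for the $(j+1)$th arm of level $r$. Let $q^{(n_r)}$ be the schedule it returns.

\begin{lemma}\label{lem:learn}
For $0\le j\le n_r$,
\[
\big\|\log(1/q^{(j)}_r)\big\|\le C\ell+2e^{-j}\log(r+2)+\log\frac{2H}{(j+1)2^r}.
\]
\end{lemma}
\begin{proof}
Let $S$ count the accurate arms among the first $j$ arms of level $r$. By Lemma~\ref{lem:pilot}(b), $S$ stochastically dominates $\mathrm{Bin}(j,1-\delta)$. So $\PP(S=0)\le\delta^j$ and $\E\frac{j+1}{S+1}\le2$. Let $W^*=\sum_i2^{\rho_i}$, summed over all $K$ arms. By Lemma~\ref{lem:pilot}(c), $\E W^*\le CH$.

The first term of \eqref{eq:Q} gives $q^{(j)}_r\ge(r+2)^{-2}$. Each accurate arm of level $r$ contributes at least $2^{r-8}$ to the sum in \eqref{eq:Q} at $t=r$, so also $q_r^{(j)}\ge S2^{r-10}/W^*$. When $S\ge1$ we have $S\ge(S+1)/2$. Therefore
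\begin{align*}
\log\frac1{q_r^{(j)}}\le{}&2\log(r+2)\,\mathbf 1\{S=0\}+10\log2+\log\Big(1+\frac{W^*}H\Big)\\
&+\log\frac{j+1}{S+1}+\log\frac{2H}{(j+1)2^r},
\end{align*}
where all five terms are nonnegative.

The indicator has norm at most $\delta^{j/\ell}=e^{-j}$. The third and fourth terms have the form $\log V$ with $V\ge1$ and $\E V\le C$. Markov's inequality gives $\PP(\log V>\log C+y)\le e^{-y}$, so $\|\log V\|\le\log C+\ell$. The triangle inequality completes the proof.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:total}]
Lemmas~\ref{lem:class} and~\ref{lem:pilot}(a) hold conditionally on the schedule. Raising them to the power $\ell$ and taking expectations shows that they hold unconditionally, with $\log(1/q_r)$ replaced by its norm. So the number of pulls that the second thread spends on level $r$ has norm at most
\[
C\sum_{i:r_i=r}\Gamma_i+C2^r\Big(n_r\ell+\sum_{j=0}^{n_r-1}\big\|\log(1/q_r^{(j)})\big\|+n_r\big\|\log(1/q_r^{(n_r)})\big\|\Big).
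\]
We insert Lemma~\ref{lem:learn}. We have $\sum_{j<n_r}e^{-j}+n_re^{-n_r}\le2$. Since $n_r!\ge(n_r/e)^{n_r}$,
\[
\sum_{j=0}^{n_r-1}\log\frac{2H}{(j+1)2^r}\le n_r\log\frac{2e}{p_r},\qquad\log\frac{2H}{(n_r+1)2^r}\le\log\frac2{p_r}.
\]
The bound for level $r$ becomes
\[
C\sum_{i:r_i=r}\Gamma_i+CHp_r\big(\ell+\log(1/p_r)\big)+C2^r\log(r+2).
\]
Summed over the levels, the first two terms give at most $C\Phi$. With $R=\max_ir_i$, the last gives at most $C2^{R+1}\log(R+2)\le C\Delta^{-2}\log\log(e^e/\Delta)$. Finally, $\ts$ is at most twice the length of the second thread.\qed
\end{proof}

\section{Instance-Wise Optimality}\label{app:lower}

\begin{proof}[of Theorem~\ref{thm:lower}]
For the upper bound, run \textsc{Classify} alone with the fixed schedule $q=Q(r_1,\dots,r_K)$. It is $\delta$-correct on all instances by Theorem~\ref{thm:correct}. Since $q_r\ge p_r/4$, Lemma~\ref{lem:class} gives $\E\ts\le C\Phi$ for every order of the arms of $\mu$.

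For the lower bound, take a $\delta$-correct algorithm and assign the arms to its input positions uniformly at random. The resulting algorithm is $\delta$-correct and symmetric, and its expected cost is the average that defines $\mathcal L$. We may assume that this cost is finite. Let $N_i$ be the number of pulls of arm $i$, and let $T_i=\E_\mu N_i$. Put $D=1/(\eta(1-\eta))$. On $(\eta,1-\eta)$ we have $\kl(y,z)\le D(y-z)^2$, and the map $y\mapsto\log\frac y{1-y}$ is $D$-Lipschitz. We bound each of the three terms of $\Phi$ by a multiple of $\sum_iT_i$.

\medskip\noindent\emph{Step 1: the term $H\ell$.} This is the standard argument of \cite{KCG}. Move $\mu_i$ just across $\xi$, and apply Lemma~\ref{lem:com} to the event that the answer is correct for $\mu$. Letting the new mean tend to $\xi$ gives
\begin{equation}\label{eq:basic}
DT_i\Delta_i^2\ge\kl(1-\delta,\delta)\ge\ell/2 .
\end{equation}
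So $H\ell\le4D\sum_iT_i$.

\medskip\noindent\emph{Step 2: the term $H\,\Ent$.} This step adapts the common reference law of Aronow, Kallus and Lopatto \cite{AKL}.

Put $c_0=1/(100D)$. Use the alternative of Step 1, but halt the run just before $N_i$ would exceed $c_02^{r_i}$. In the limit, the left side of Lemma~\ref{lem:com} is at most $2c_0D$. By Pinsker's inequality, the probability under $\mu$ of a correct answer with $N_i\le c_02^{r_i}$ is at most $\delta+0.1$. Correctness and Markov's inequality then give
\begin{equation}\label{eq:window}
\PP_\mu\big(c_02^{r_i}\le N_i\le10T_i\big)\ge1-2\delta-0.2\ge\tfrac12 .
\end{equation}

For each nonempty level let $\beta_r=\lceil2^{-r}\min_{i:r_i=r}T_i\rceil\ge1$. Fix an integer $x\ge1$. From each level $r$ with $\beta_r\le x$, choose one arm $i$ with $T_i\le x2^r$. Call the set of chosen arms $I_x$, and suppose that it is nonempty. Let $a\in I_x$ have the lowest level. Let $\nu$ be $\mu$ with $\mu_a$ replaced by $\xi$. For $i\in I_x$, let $\nu^i$ be $\nu$ with coordinates $a$ and $i$ exchanged.

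The vectors $\mu$ and $\nu^i$ differ only at $a$ and $i$, and $|\mu_a-\mu_i|\le2\Delta_a$. So the left side of Lemma~\ref{lem:com} is at most $D(4T_a\Delta_a^2+T_i\Delta_i^2)\le10Dx$. Let $F_i=[c_02^{r_i},10x2^{r_i}]$. By symmetry, \eqref{eq:window} and the inequality $\kl(y,z)\ge y\log(1/z)-\log2$,
\[
\PP_\nu(\ts<\infty,\ N_a\in F_i)=\PP_{\nu^i}(\ts<\infty,\ N_i\in F_i)\ge\tfrac14e^{-20Dx}.
\]
No number lies in more than $1+\log_2(10x/c_0)$ of the intervals $F_i$. Summing over $i$ gives
\[
|I_x|\le4e^{20Dx}\big(1+\log_2(10x/c_0)\big)\le e^{C_1x},
\]
where $C_1$ depends only on $\eta$. Hence $\sum_re^{-(C_1+1)\beta_r}\le\sum_{x\ge1}e^{-x}<1$. By Gibbs' inequality,
\[
H\,\Ent\le(C_1+1)\sum_rn_r2^r\beta_r\le(C_1+1)\Big(H+\sum_iT_i\Big),
\]
and Step 1 bounds $H$.

\medskip\noindent\emph{Step 3: the term $\Gamma$.} The Gaussian analogue of this step is due to \cite{CLQk}. We give a direct coupling proof, in the spirit of the simulator method \cite{SJR}.

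Fix $i$ and $k$. Let $J$ be the $k$ closest arms of sign opposite to $i$, and put $d=d_{i,k}$ and $n=\lfloor10T_i\rfloor$. Let $E$ be the event that the answer is correct and $N_i\le n$. Then $\PP_\mu(E)\ge0.8$.

Let $P_j$ be the law of the first $n$ rewards of arm $j$. Let $G$ be the set of binary strings of length $n$ whose sum is within $2\sqrt n$ of $n\mu_i$. Chebyshev's inequality gives $P_i(G)\ge15/16$. For $z\in G$ and $j\in J$,
\[
\log\frac{P_i(z)}{P_j(z)}\le n\,\kl(\mu_i,\mu_j)+2\sqrt n\,Dd\le D(2nd^2+1).
\]
Put $\epsilon=e^{-D(2nd^2+1)}$ and $P^*=P_i(\cdot\mid G)$. Then $P_i\ge\frac{15}{16}P^*$, and $P_j\ge\frac\epsilon2P^*$ for $j\in J$.

We may therefore generate the rewards as follows. Independently \emph{mark} arm $i$ with probability $15/16$, and each $j\in J$ with probability $\epsilon/2$. Draw the first $n$ rewards of a marked arm from $P^*$, and those of an unmarked arm from its residual law. Let $M$ be the set of marked arms.

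Suppose that $i\in M$. Condition on all of the following:
\begin{itemize}
\item the set $M$, the set of positions it occupies, and the internal randomness of the original algorithm;
\item the positions and rewards of all arms outside $M$;
\item the first $n$ rewards at each \emph{position} occupied by $M$;
\item the later rewards of each \emph{arm} in $M$.
\end{itemize}
The first $n$ rewards have the same law for all marked arms, so the assignment of $M$ to its positions is still uniform. Say that such a position is \emph{opened} when it is pulled for the $(n+1)$th time. The run depends on the assignment only through the arms at opened positions. On $E$, the position of $i$ is never opened. It is also the only position of $M$ that the answer places on the side of $\xi$ where $\mu_i$ lies.

So on $E$ the algorithm wins the following game. There are $u=|M|$ uniformly shuffled boxes, and one holds a prize. The player may open boxes, and must finally point to the prize while its box is still closed. The chance of winning is at most $1/u$, by induction on $u$. Pointing at once wins with probability $1/u$. Opening a box loses if $u=1$, and otherwise wins with probability at most $\frac{u-1}u\cdot\frac1{u-1}$.

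Given $i\in M$, we have $|M|-1\sim\mathrm{Bin}(k,\epsilon/2)$. Therefore
\[
0.8\le\PP_\mu(E)\le\frac1{16}+\frac2{(k+1)\epsilon}.
\]
Thus $k\epsilon\le3$, which gives $\log k\le\log3+D+20DT_id^2$. By \eqref{eq:basic}, $T_id^2\ge T_i\Delta_i^2\ge1/(2D)$. So $\log k\le C_2T_id^2$, where $C_2$ depends only on $\eta$. Maximizing over $k$ gives $\Gamma_i\le C_2T_i$.

Adding the three steps yields $c_\eta\Phi\le\sum_iT_i=\E\ts$.\qed
\end{proof}

\end{document}
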